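# How Much Can Level Crossing Gain over Martingales? Sharp Limits for Time-Invariant Scalar Barrier Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware control barrier functions bound the finite-time exit probability of a diffusion by a level-crossing formula instead of a martingale inequality. We determine how much such a departure can gain. Consider any time-invariant pointwise condition, with compact range, on a scalar barrier function $B$, its generator and its noise intensity. Let $q$ be the best bound that the condition yields through a supermartingale $e^{-\lambda t}\phi(B)$. We prove that the smallest risk bound that follows from the condition, and is stable under small perturbations of it, lies between $\frac12\operatorname{erfc}\sqrt{\ln(1/q)}$ and $q$. Both ends are sharp. The gain is therefore at most a factor $2\sqrt{\pi(1+\ln(1/q))}$. As an application, we construct a single-integrator robot with risk at most $\varepsilon$ for which no such bound, for any barrier function, is below $1/2-\varepsilon$.

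## I. Introduction

A barrier function reduces a safety question to the behavior of one scalar process. For stochastic systems, the usual next step is to build a supermartingale from that process and apply Ville's inequality [2]–[5]. Later refinements permit exponential growth in expectation [6] or, in discrete time, use variance information [7].

Other works replace the martingale inequality by a crossing probability. Nilsson and Ames [8], and Pham, Mallein and Slotine [9], compare the system with an Ornstein–Uhlenbeck process. Black, Fainekos, Hoxha, Prokhorov and Panagou [1] introduce risk-aware control barrier functions (RA-CBFs), whose risk bound comes from the law of the Brownian maximum. They report large improvements over stochastic control barrier functions (S-CBFs). This raises the question of how much more could be gained from finer conditions and better crossing formulas.

Known converse results do not answer it. Time-dependent certificates are complete for strict specifications of uniformly elliptic systems [10], and they outperform particular time-invariant certificates in experiments [11]. We know of no lower bound that covers all ways of using a time-invariant condition.

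This paper makes the following contributions.

- For every compact, time-invariant, pointwise condition on a scalar barrier, we show that no perturbation-stable risk bound is below $\frac12\operatorname{erfc}\sqrt{\ln(1/q)}$, where $q$ is the best martingale bound. This is sharp. The condition need not be convex, and the noise may be degenerate.
- For a fixed uniformly elliptic system on a smooth bounded safe set, we determine the best such bound over all barriers, up to the square root of a logarithm. It is the Chernoff bound of the exit time.
- For the robot model of [1], with small noise, we construct a smooth bounded feedback whose risk is at most $\varepsilon$, while every such bound is at least $1/2-\varepsilon$.

The proof uses a reverse Chernoff inequality for passage times of scalar diffusions. Inequalities of this form are known for gamma and inverse Gaussian laws; see Harremoës [12]. We extend their lower-tail form to the whole Bondesson class, which is known to contain diffusion passage times [13], [14]. We use steepest descent, as in saddlepoint approximation [15], and describe the contour as Biane does for free convolution [16].

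## II. Preliminaries and Problem Formulation

We write $\operatorname{erfc}=1-\operatorname{erf}$ and $a\vee b=\max(a,b)$, and define the continuous increasing function
$$G(q)=\tfrac12\operatorname{erfc}\sqrt{\ln(1/q)}\quad(0<q\le1),\qquad G(0)=0.$$
By [19, 7.1.13],
$$G(q)\ge \frac{q}{2\sqrt{\pi(1+\ln(1/q))}}.\tag{1}$$
Throughout, $T>0$ is the horizon and $\gamma\in[0,1)$.

### A. Preliminaries

Consider a closed-loop system with locally Lipschitz coefficients,
$$dx_t=F(x_t)\,dt+\sigma(x_t)\,dw_t.\tag{2}$$
For a $C^2$ function $B\ge0$ with safe set $S=\{B<1\}$, Itô's formula gives $dB=\Gamma_B\,dt+L_\sigma B\,dw_t$, where
$$\Gamma_B=\nabla B\cdot F+\tfrac12\operatorname{Tr}(\sigma^\top\nabla^2B\,\sigma),\qquad L_\sigma B=\nabla B^\top\sigma .$$
To include barriers with memory, we use a slightly more general object.

**Definition 1.** A *barrier process* is a nonnegative scalar Itô process $db_t=m_t\,dt+\varsigma_t\,dw_t$ with deterministic $b_0<1$, observed until $\tau=\inf\{t:b_t=1\}$. Its *noise intensity* is $a_t=\|\varsigma_t\|^2$, and its *risk* is $P(\tau\le T)$.

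**Definition 2.** A *generator condition* is a compact set $K\subset[0,1]\times\mathbb R\times[0,\infty)$ such that

1. every section $K(b)=\{(m,a):(b,m,a)\in K\}$, $0\le b\le1$, is nonempty;
2. $(m_0,0)\in K(0)$ for some $m_0\ge0$.

A barrier process *obeys* $K$ if, almost surely, $(b_t,m_t,a_t)\in K$ for almost every $t<\tau$.

The condition is time-invariant: it does not change with $t$ or expire at $T$.

**Remark 1.** Suppose that $S$ is bounded and that $B$ is affinely normalized so that $\min B=0$. Then
$$K_B=\{(B(x),\Gamma_B(x),\|L_\sigma B(x)\|^2):x\in\bar S\}$$
is a generator condition. Requirement 2 holds at a minimizer of $B$. The set $K_B$ records every pointwise relation among the three quantities, such as the S-CBF inequality $\Gamma_B\le-\alpha B+\beta$.

**Definition 3.** A *martingale certificate* for $K$ is a pair $\lambda\ge0$, $\phi\in C^2[0,1]$ with $\phi>0$, $\phi'\ge0$, $\phi(1)=1$ and
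$$\tfrac a2\phi''(b)+m\phi'(b)\le\lambda\phi(b)\qquad\text{for all }(b,m,a)\in K.\tag{3}$$
The *martingale bound* $q=q(K,\gamma,T)$ is the infimum of $e^{\lambda T}\phi(\gamma)$ over all certificates.

The constant certificate shows that $q\le1$. The next result is standard; compare [2] and [6, Cor. 2].

**Theorem 1.** *If a barrier process obeys $K$ and $b_0\le\gamma$, then*
$$P(\tau\le T)\le\inf_{\lambda>0}\mathbb E\,e^{-\lambda(\tau-T)}\le q.$$

*Proof.* The first inequality is Markov's. By (3), $e^{-\lambda t}\phi(b_t)$ stopped at $\tau$ is a nonnegative supermartingale. Hence $\mathbb E[e^{-\lambda\tau};\tau<\infty]\le\phi(\gamma)$. The case $\lambda=0$ is a limit of positive $\lambda$. ∎

### B. Problem Formulation

**Example 1 (RA-CBFs).** The controller of [1] keeps $I_L(t)=\int_0^t\Gamma_B\,ds$ at or below a budget $c\in[0,1-\gamma)$. Let $\eta=\sup_S\|L_\sigma B\|$. The process $b_t=B(x_t)+c-I_L(t)$ dominates $B(x_t)$, starts at or below $\gamma+c$, and obeys
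$$K_\eta=[0,1]\times\{0\}\times[0,\eta^2].$$
A time change and the reflection principle bound its risk by
$$\operatorname{erfc}(z),\qquad z=\frac{1-\gamma-c}{\eta\sqrt{2T}}.\tag{4}$$
The S-CBF bound is never below $\gamma$, so (4) can be far smaller.

However, put $\kappa=(1-\gamma-c)/(\eta^2T)$. Then $\phi(b)=e^{\kappa(b-1)}$ and $\lambda=\kappa^2\eta^2/2$ form a martingale certificate for $K_\eta$, with value $e^{-z^2}$. The bound (4) equals $2G(e^{-z^2})$. For large $z$, it improves on this martingale by a factor of only about $z\sqrt\pi$.

**Remark 2.** In [1], the denominator of $z$ is printed as $\sqrt2\,\eta T$; the later paper [17] uses the scaling $\sqrt{2T}$. The printed bound is weaker than (4) for $T>1$ and can fail for $T<1$. To see this, take $c=0$, $\gamma>0$, and a driftless scalar system started at $\gamma$, whose noise coefficient is $\eta$ above $\gamma/2$ and tapers to zero at $\gamma/4$. Its risk is at least $\operatorname{erfc}(z)-\operatorname{erfc}(z/(1-\gamma))$. For $T<1$ and small $\eta$, this exceeds $\operatorname{erfc}(z/\sqrt T)$. We use (4) throughout.

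We now define the best bound that any argument can extract from a condition. Let $K^\epsilon$ be the closed $\epsilon$-neighborhood of $K$.

**Definition 4.** The *optimal stable bound* is
$$\rho^\star(K,\gamma,T)=\lim_{\epsilon\downarrow0}\ \sup P(\tau\le T),$$
where the supremum is over barrier processes that obey $K^\epsilon$ and have $b_0\le\gamma+\epsilon$.

Any valid risk bound that depends only on $(K,\gamma,T)$, and does not jump when $K$ and $\gamma$ are slightly relaxed, is at least $\rho^\star$. The S-CBF bound and (4) are of this kind.

**Problem 1.** Determine how far $\rho^\star$ can lie below $q$ over all generator conditions, and how close it can come to the true risk when the barrier is chosen freely.

## III. Sharp Limits for Generator Conditions

We begin with the reverse Chernoff inequality. A *complete Bernstein function* is a function
$$\Psi(s)=c_0+c_\infty s+\int_{(0,\infty)}\frac{s}{s+r}\,\nu(dr),\tag{5}$$
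where $c_0,c_\infty\ge0$ and $\nu$ is a measure with $\int(1+r)^{-1}\nu(dr)<\infty$. The laws with such Laplace exponents form the Bondesson class.

**Lemma 1.** *Let $X\in[0,\infty]$ satisfy $\mathbb Ee^{-sX}=e^{-\Psi(s)}$ for $s>0$, with $\Psi$ as in (5). Put $R=\sup_{s>0}(\Psi(s)-sT)$. Then*
$$P(X\le T)\ge\tfrac12\operatorname{erfc}\sqrt R.$$

*Proof.* First let $\Psi(s)=\sum_{j=1}^Nc_js/(s+r_j)$ with $c_j,r_j>0$, and let $T<\Psi'(0)$. The Laplace transform of $t\mapsto P(X\le t)$ is $e^{-\Psi(s)}/s$. It is holomorphic away from $0$ and the points $-r_j$, and it vanishes at infinity. Therefore
$$P(X\le T)=\frac1{2\pi i}\oint e^{sT-\Psi(s)}\frac{ds}{s}\tag{6}$$
along any closed rectifiable curve that winds once around each of these points.

*The contour.* For complex $s$, we have $\Psi(s)=J(s)+sQ(s)$, where
$$J(s)=\sum_j\frac{c_j|s|^2}{|s+r_j|^2},\qquad Q(s)=\sum_j\frac{c_jr_j}{|s+r_j|^2}.$$
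Moreover $|\Psi'|\le Q$, and $\Psi'=Q$ on the real axis. The bounded open set $\Omega=\{Q>T\}$ contains $0$ and every $-r_j$.

Since $Q(x+iy)$ is strictly decreasing in $|y|$, we have $\Omega=\{x+iy:|y|<v(x)\}$ for a continuous function $v\ge0$. This function is semialgebraic, hence piecewise smooth and monotone. Let $x_-<0<x_+$ be the extreme real points of $\bar\Omega$, and put $s(x)=x+iv(x)$. In (6), follow $s(x)$ from $x_+$ to $x_-$ and return along its conjugate.

At each point of this curve, either $Q=T$, or $v=0$ and $Q\le T$. Thus $H(x)=\Psi(s(x))-Ts(x)$ is real. Since $H'=(\Psi'-T)(1+iv')$ is real on each smooth piece,
$$H'=(1+v'^2)\operatorname{Re}(\Psi'-T)\le0.$$
Also $\Psi'(x_+)=T$, so $H(x_+)=R$ by concavity.

Let $\theta(x)=\arg s(x)\in[0,\pi]$, so that $\theta(x_+)=0$. For $u>R$, write $\{H\le u\}=[x_u,x_+]$. Conjugate symmetry and Fubini's theorem turn (6) into
$$P(X\le T)=\frac1\pi\int_{x_+}^{x_-}e^{-H}\,d\theta=\frac1\pi\int_R^\infty\theta(x_u)\,e^{-u}\,du.\tag{7}$$

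*The angle.* We claim that $\theta(x_u)\ge\arccos\sqrt{R/u}$. If $x_u\le0$, then $\theta(x_u)\ge\pi/2$ and the claim holds. Otherwise, put $x=x_u$ and $s=s(x)$. Then $Q(s)=T$ and $J(s)=H(x)=u$. Because $|s+r_j|\ge x+r_j$,
$$R\ge\Psi(x)-xT=\sum_jc_j\left[\frac{x}{x+r_j}-\frac{xr_j}{|s+r_j|^2}\right]\ge\sum_j\frac{c_jx^2}{|s+r_j|^2}=u\cos^2\theta(x_u).$$
This proves the claim.

Let $U$ be standard exponential and let $\Theta$ be independent and uniform on $[0,\pi]$. Then $\sqrt{2U}\cos\Theta$ is standard normal, and (7) gives
$$P(X\le T)\ge P\big(\sqrt U\cos\Theta\ge\sqrt R\big)=\tfrac12\operatorname{erfc}\sqrt R.$$

*The remaining cases.* If $T\ge\Psi'(0)$, apply the result at horizons increasing to $\Psi'(0)$. Their exponents tend to $0$, so $P(X\le T)\ge1/2$. The case $\Psi=0$ is trivial.

For general $\Psi$, replace $c_0$ by $c_0s/(s+1/n)$ and $c_\infty s$ by $c_\infty ns/(s+n)$. Restrict $\nu$ to $(0,n]$ and round $r$ up to a multiple of $1/n$. This gives finite sums $\Psi_n\le\Psi$ with $\Psi_n\to\Psi$ pointwise. They are the Laplace exponents of compound Poisson variables $X_n$, which converge in law to $X$ on $[0,\infty]$. Since $R_n\le R$ and $[0,T]$ is closed,
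$$P(X\le T)\ge\limsup_nP(X_n\le T)\ge\tfrac12\operatorname{erfc}\sqrt R.\qquad∎$$

The next fact is classical [13], [14]. We include a proof in the form that we need.

**Lemma 2.** *Let $\ell<\gamma$, and let $m,a$ be piecewise Lipschitz on $[\ell,1]$ with $\inf a>0$. Consider*
$$dy_t=m(y_t)\,dt+\sqrt{a(y_t)}\,dw_t,\qquad y_0=\gamma.$$
*Let $X$ be the time at which $y$ reaches $1$, with $X=\infty$ if it reaches $\ell$ first. Then $\Psi(s)=-\ln\mathbb E[e^{-sX};X<\infty]$ is a complete Bernstein function. It equals $\ln(\psi(1)/\psi(\gamma))$, where*
$$\psi''=\frac{2(s\psi-m\psi')}{a},\qquad\psi(\ell)=0,\quad\psi'(\ell)=1.\tag{8}$$
*If $s\ge0$ and $g\in C^2[\ell,1]$ satisfies $g(\ell)=0<g(\gamma)$ and $\frac a2g''+mg'\ge sg$, then*
$$\Psi(s)\le\ln\big(g(1)/g(\gamma)\big).\tag{9}$$

*Proof.* The SDE has a unique strong solution [18]. Optional stopping of $e^{-st}\psi(y_t)$ and $e^{-st}g(y_t)$ gives the formula for $\Psi$ and (9).

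Put $p=\exp\int 2m/a$. For complex $s$, integration by parts gives
$$p(y)\psi'(y)\overline{\psi(y)}=\int_\ell^yp|\psi'|^2+s\int_\ell^y\frac{2p}{a}|\psi|^2.$$
Hence $\psi(y)\ne0$ for $y>\ell$ and $s\notin(-\infty,0)$, and $\operatorname{Im}(\psi'/\psi)$ has the sign of $\operatorname{Im}s$. Thus $\Psi=\int_\gamma^1\psi'/\psi$ extends holomorphically to the slit plane, preserves the upper half-plane, and is continuous and nonnegative on $[0,\infty)$. Such functions have the form (5) by [14, Thm. 6.2]. ∎

We can now prove the main result.

**Theorem 2.** *For every generator condition $K$, every $\gamma\in[0,1)$ and every $T>0$,*
$$\tfrac12\operatorname{erfc}\sqrt{\ln(1/q)}\ \le\ \rho^\star\ \le\ q.\tag{10}$$
*The lower bound remains true if Definition 4 is restricted to scalar systems with $B(x)=x^2$, nondegenerate noise and piecewise Lipschitz coefficients. If all sections of $K$ are connected, the coefficients can be taken Lipschitz.*

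*Proof.* By uniform continuity and $\min\phi>0$, a certificate $(\lambda,\phi)$ satisfies (3) on $K^\epsilon\cap\{0\le b\le1\}$ with $\lambda+o(1)$ in place of $\lambda$. The argument of Theorem 1 then gives $\rho^\star\le q$.

For the lower bound, assume $q>0$. We construct certificates that are nearly tight at every level, and a diffusion that follows the constraints that make them tight. Fix $\epsilon\in(0,1)$ and set
$$M=2+\max_K|m|,\qquad\ell=-\epsilon/2,\qquad\delta=\epsilon^4/(4M).$$

*Step 1: a family of certificates.* Choose a continuous $\chi:\mathbb R\to[0,\infty]$ that vanishes on $[-\epsilon/2,\epsilon/2]$ and is finite exactly on $(-\epsilon,\epsilon)$. For $\lambda\ge\epsilon$, let $\phi=\phi_\lambda$ solve on $[\ell,1]$
$$\phi''(y)=\min_{(b,m,a)\in K}\left\{\frac{2\big(\lambda\phi(y)-(m+\epsilon)\phi'(y)\big)}{a\vee\delta}+\chi(y-b)\right\},\tag{11}$$
with $\phi(\ell)=0$ and $\phi'(\ell)=1$.

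The right side is finite because the sections are nonempty. It is continuous because $K$ is compact, and it is Lipschitz in $(\phi,\phi')$. So the solution exists, and $\phi,\phi',\phi''$ are jointly continuous in $(\lambda,y)$. As long as $\phi'$ stays positive, $\phi''\ge-2M\phi'/\delta$. Hence $\phi'>0$ throughout.

We check (3) at a point $(b,m,a)\in K$. By (11),
$$\tfrac{a\vee\delta}{2}\phi''+(m+\epsilon)\phi'\le\lambda\phi\qquad\text{on }[b-\epsilon/2,b].\tag{12}$$
This suffices if $a\ge\delta$. If $a<\delta$, linearity in $a$ reduces the claim to $m\phi'(b)\le\lambda\phi(b)$. Put $u=\phi/\phi'\ge0$. By (12),
$$u'\ge1+\frac{2u}{\delta}(m+\epsilon-\lambda u).$$
Thus $u'\ge1+2\epsilon u/\delta$ wherever $u\le m/\lambda$ on this interval. If $u(b)<m/\lambda$, then $u<m/\lambda$ on the whole interval, since $u$ cannot cross that value downward. It follows that
$$u(b)\ge\frac{\delta}{2\epsilon}\big(e^{\epsilon^2/\delta}-1\big)\ge\frac{\epsilon^3}{4\delta}=\frac M\epsilon\ge\frac m\lambda,$$
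a contradiction. So $(\lambda,\phi_\lambda/\phi_\lambda(1))$ is a certificate, and
$$\ln\frac{\phi_\lambda(1)}{\phi_\lambda(\gamma)}\le\ln\frac1q+\lambda T\qquad(\lambda\ge\epsilon).\tag{13}$$

*Step 2: a family of diffusions.* Choose $\kappa$ so large that $e^{\kappa\epsilon/2}\ge2$ and
$$\bar\lambda:=\delta\kappa^2/2-M\kappa>2\kappa/T.$$
At each $(\lambda,y)\in[0,\bar\lambda]\times[\ell,1]$, take a minimizer $(b,m,a)$ in (11) for $\phi=\phi_{\lambda+\epsilon}$. Since $\chi\ge0$ and $\phi'>0$,
$$|y-b|<\epsilon,\qquad\phi''(y)>\frac{2\big(\lambda\phi(y)-(m+2\epsilon)\phi'(y)\big)}{a\vee\delta}.\tag{14}$$
Both inequalities persist near $(\lambda,y)$. Take a finite cover by such neighborhoods and a subordinate smooth partition of unity $\omega_i(\lambda,y)$. Write $(m_i,a_i)$ for the corresponding pairs $(m+2\epsilon,a\vee\delta)$, and define
$$\frac1{\hat a_\lambda}=\sum_i\frac{\omega_i}{a_i},\qquad\frac{\hat m_\lambda}{\hat a_\lambda}=\sum_i\frac{\omega_im_i}{a_i}.\tag{15}$$
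These coefficients are smooth in $(\lambda,y)$, with $\hat a_\lambda\ge\delta$ and $|\hat m_\lambda|\le M$. Let $X_\lambda$ and $\Psi_\lambda$ be the passage time and exponent that Lemma 2 associates with them.

Averaging (14) shows that (9) applies with $g=\phi_{\lambda+\epsilon}$ and $s=\lambda$. By (13),
$$\Psi_\lambda(\lambda)-\lambda T\le\ln(1/q)+\epsilon T.\tag{16}$$

*Step 3: matching the horizon.* We choose $\lambda$ so that $s=\lambda$ maximizes the concave function $\Psi_\lambda(s)-sT$ on $[0,\infty)$. By (8), the function $D(\lambda)=\partial_s\Psi_\lambda(s)|_{s=\lambda}$ is continuous on $[0,\bar\lambda]$.

Apply (9) with $s=\bar\lambda$ and $g(y)=e^{\kappa(y-\ell)}-1$. This gives $\Psi_{\bar\lambda}(\bar\lambda)\le2\kappa$, so $D(\bar\lambda)\le2\kappa/\bar\lambda<T$ by concavity. If $D(0)\le T$, take $\lambda=0$. Otherwise, take a solution of $D(\lambda)=T$.

For this $\lambda$, the left side of (16) is the exponent $R$ of Lemma 1. Therefore
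$$P(X_\lambda\le T)\ge G(qe^{-\epsilon T}).\tag{17}$$

*Step 4: removing the averages.* We use chattering, as in relaxed control. Cut $[\ell,1]$ into $n$ equal cells of length below $\epsilon$. Cut each cell $E$ into subintervals of lengths $\int_E\omega_i(\lambda,y)\,dy$, and use $(m_i,a_i)$ on the $i$th one. At every $y$, both one-sided values lie in
$$N(y)=\{(m+2\epsilon,a\vee\delta):(b,m,a)\in K,\ |b-y|\le2\epsilon\}.$$

If the sections of $K$ are connected, so is $N(y)$, because a compact set with connected nonempty fibers over an interval is connected. In that case, join the two values at each jump by a polygon with vertices in $N(y)$ and edges shorter than $\epsilon$. Traversing these polygons over intervals of total length at most $1/n$ makes the coefficients Lipschitz.

In either case, the resulting coefficients $(m^n,a^n)$ are uniformly bounded, $a^n\ge\delta$, and $(1/a^n,m^n/a^n)$ converges weak-$*$ to (15). For each $s>0$, the solutions of (8) are bounded in $W^{2,\infty}$. By Arzelà–Ascoli and uniqueness, they converge in $C^1$ to the solution for (15). Hence the passage times $X^n$ converge in law to $X_\lambda$. A nondegenerate diffusion has no atom at a fixed positive time, so $P(X_\lambda=T)=0$. For large $n$, (17) gives
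$$P(X^n\le T)\ge G(qe^{-\epsilon T})-\epsilon.\tag{18}$$

*Step 5: realization by a system.* Change variables to $b=(y+\epsilon)/(1+\epsilon)$. We obtain a diffusion with coefficients $(m(b),a(b))$ on $[b_1,1]$, where $b_1=\epsilon/(2+2\epsilon)$. It starts at or below $\gamma+\epsilon$.

On $[0,b_1)$, put $m(b)=m_0+\epsilon$ and $a(b)=4(m_0+\epsilon)b$. If the sections are connected, remove the jump at $b_1$ by modifying these values on $[b_1/2,b_1)$: use a polygon with vertices in $N(\ell)$, as above, with an edge of length $O(\epsilon)$ added at each end. All triples $(b,m(b),a(b))$ now lie within $O(\epsilon)$ of $K$, with a constant that depends only on $K$.

For $0<|x|\le1$, define
$$\sigma(x)=\frac{\sqrt{a(x^2)}}{2|x|},\qquad F(x)=\frac{m(x^2)-\sigma(x)^2}{2x}.$$
Near $x=0$, we have $F=0$ and $\sigma=\sqrt{m_0+\epsilon}$. So the coefficients have the stated regularity, and $\inf\sigma>0$. For $B(x)=x^2$,
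$$\Gamma_B=m(B),\qquad\|L_\sigma B\|^2=a(B).$$
Started at $x_0^2=(\gamma+\epsilon)/(1+\epsilon)$, this system has risk at least (18). Let $\epsilon\downarrow0$. ∎

**Remark 3.** By (1), the gain $q/\rho^\star$ is below $9$ when $q=10^{-2}$ and below $17$ when $q=10^{-9}$. The error function in the RA-CBF bound $2G(e^{-z^2})$ thus describes, up to the factor $2$, the largest gain available under any generator condition.

To prove sharpness, we need a simple limit statement.

**Lemma 3.** *Let $Z_n\in(-\infty,\infty]$ converge almost surely to a finite $Z$ with $P(Z<0)>0$. Then*
$$\liminf_n\ \inf_{s>0}\mathbb Ee^{-sZ_n}\ge\inf_{s\ge0}\mathbb Ee^{-sZ}.$$

*Proof.* Along a subsequence that attains the lower limit, choose near-minimizers $s_n\to s\in[0,\infty]$. Fatou's lemma gives the lower bound $\mathbb Ee^{-sZ}$ if $s<\infty$, and $+\infty$ otherwise. ∎

**Theorem 3.** *Fix $T>0$ and $q_0\in(0,1)$. There is a sequence of pairs $(K,\gamma)$ along which $q\to q_0$ and $\rho^\star\to G(q_0)$. There is another along which $q\to q_0$ and $\rho^\star\to q_0$. In both, the sections of $K$ are convex.*

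*Proof.* For the first sequence, fix $\gamma\in(0,1)$ and $z=\sqrt{\ln(1/q_0)}$. For small $\eta>0$, put $\mu=(1-\gamma-z\eta\sqrt{2T})/T$. Let $K(b)=\{(\mu,\eta^2)\}$ for $b>0$, and $K(0)=\{\mu\}\times[0,\eta^2]$.

Let $X$ be the time at which $y_t=\gamma+\mu t+\eta w_t$ reaches $1$, with $X=\infty$ if it reaches $\gamma/2$ first. Almost surely, as $\eta\downarrow0$, the path eventually avoids $\gamma/2$, $X\to T$, and
$$\frac{\mu(X-T)}{\eta\sqrt T}=\sqrt2z-\frac{w_X}{\sqrt T}\longrightarrow Z:=\sqrt2z-\frac{w_T}{\sqrt T}.$$
Optional stopping as in Theorem 1 gives $q\ge\inf_{\lambda>0}\mathbb Ee^{-\lambda(X-T)}$. By Lemma 3,
$$\liminf q\ge\inf_{s\ge0}e^{s^2/2-\sqrt2zs}=q_0.$$

Now observe a process obeying $K^\epsilon$ from the first time that it is at least $\gamma$. Until it leaves $(\gamma/2,1)$, its coefficients are within $\epsilon$ of $(\mu,\eta^2)$. By Lévy's characterization and Doob's inequality, its maximal distance from a copy of $y$, up to that exit or time $T$, tends to zero in probability as $\epsilon\downarrow0$. This holds uniformly over such processes. Hence
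$$\rho^\star\le P\big(y\text{ leaves }(\gamma/2,1)\text{ by time }T\big).$$
As $\eta\downarrow0$, the right side tends to $P(Z\le0)=G(q_0)$. Together with $G(q)\le\rho^\star$, this forces both claimed limits.

For the second sequence, take $K_\eta$ and $\gamma=q_0$, and let $\eta\to\infty$. The certificates $\lambda=0$, $\phi(b)=(b+r)/(1+r)$ with $r\downarrow0$ give $q\le\gamma$. The process $\gamma+\eta w_t$, frozen at $0$, obeys $K_\eta$, and its risk tends to $\gamma$. ∎

Finally, we optimize over the barrier. Fix a system (2), a bounded open safe set $S$ and $x_0\in S$, and let $\tau_S$ be the exit time. Call $(K,\gamma)$ *admissible* if some barrier process with $b_0\le\gamma$ obeys $K$ and has $\tau\le\tau_S$. Define
$$\rho_{\rm best}=\inf_{(K,\gamma)\text{ admissible}}\rho^\star(K,\gamma,T),\qquad C=\inf_{\lambda>0}\mathbb Ee^{-\lambda(\tau_S-T)}.$$
The first infimum includes every barrier function for $S$, as well as barriers with auxiliary states such as $I_L$.

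**Theorem 4.** *We always have $\rho_{\rm best}\ge G(C)$. If $\partial S$ is smooth and $\sigma\sigma^\top$ is positive definite on $\bar S$, then*
$$G(C)\le\rho_{\rm best}\le C.$$

*Proof.* For an admissible pair, Theorem 1 and $\tau\le\tau_S$ give $q\ge C$. Theorem 2 then gives $\rho^\star\ge G(C)$.

For the upper bound, fix $\lambda>0$. The Dirichlet problem $\Gamma_u=\lambda u$ in $S$, $u=1$ on $\partial S$, has a solution in $C^2(\bar S)$ [20, Thm. 6.14]. This solution is $u(x)=\mathbb E_xe^{-\lambda\tau_S}$. Put $u_0=\min u\in(0,1)$ and $B=(u-u_0)/(1-u_0)$. Then $(K_B,B(x_0))$ is admissible, and $\phi(b)=u_0+(1-u_0)b$ is a certificate with rate $\lambda$. Hence $\rho_{\rm best}\le e^{\lambda T}u(x_0)$. Minimize over $\lambda$. ∎

## IV. Case Studies

We apply the results to the two settings studied in [1].

### A. Single-Integrator Robot

The robot starts at the origin, must remain in the unit disc, and follows
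$$dx_t=v_x\,dt+\sigma\,dw^1_t,\qquad dy_t=v_y\,dt+\sigma\,dw^2_t.$$

**Theorem 5.** *For every $T>0$ and $\varepsilon\in(0,1/2)$, there are $\sigma>0$ and a smooth feedback with $|v_x|\le2/T$ and $v_y=0$ such that*
$$P(\tau_S\le T)\le\varepsilon\qquad\text{and}\qquad\rho_{\rm best}\ge\tfrac12-\varepsilon.$$

*Proof.* Put $p=\varepsilon/2$, $t_1=T/2$ and $t_2=(1+p/2)T$. Choose a smooth monotone function $V$ equal to $-1/t_1$ on $(-\infty,-1]$ and to $1/t_2$ on $[1,\infty)$.

The diffusion $d\xi_s=V(\xi_s)\,ds+dw_s$ has a bounded scale function, so it tends to $-\infty$ or $+\infty$. The probability of the first outcome takes every value in $(0,1)$ as $\xi_0$ varies. Choose $\xi_0$ so that it equals $p$. Then $\xi_s/s$ tends to $-1/t_1$ with probability $p$, and to $1/t_2$ otherwise.

Set $v_x=V(\xi_0+x/\sigma^2)$. By Brownian scaling, we may realize the robot as
$$x_t=\sigma^2(\xi_{t/\sigma^2}-\xi_0),\qquad y_t=\sigma w^2_t.$$
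As $\sigma\downarrow0$, its path converges locally uniformly to $(-t/t_1,0)$ or $(t/t_2,0)$. So $\tau_S\to\tau_0$ almost surely, where $\tau_0=t_1$ with probability $p$ and $\tau_0=t_2$ otherwise. In particular, the risk tends to $p$.

On the other hand, $\mathbb E\tau_0=(1-p^2/2)T<T$. Jensen's inequality gives $\mathbb Ee^{-s(\tau_0-T)}\ge1$ for all $s\ge0$, so $C\to1$ by Lemma 3. By Theorem 4, $\liminf\rho_{\rm best}\ge G(1)=1/2$. ∎

Most trajectories of this robot exit shortly after $T$, and time-invariant conditions cannot separate them from the rare early exits. A time-dependent certificate can prove any bound strictly above the true risk [10].

**Remark 4.** Theorem 5 also limits RA-CBFs for this closed loop when $I_L\le c$ is required only on $[0,T]$. The noise is nondegenerate, so with positive probability the robot moves quickly to any given point of the disc and stays near it until $T$. Hence $\Gamma_B\le c/T$ on $S$. The time-change argument for (4) then gives $\rho_{\rm best}\le\operatorname{erfc}(z)$. So (4) is at least $1/2-\varepsilon$ for every $B$ with safe set $S$.

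### B. Highway Merging

The merging study of [1] uses levels $\gamma=\mu_0<\dots<\mu_k=1$ and noise bounds $\eta_1\le\dots\le\eta_k$ on the corresponding sublevel sets. Its smallest specifiable risk, reached with zero budgets, is a product of crossing probabilities. With the scaling of (4), this product is
$$\prod_i\operatorname{erfc}(z_i),\qquad z_i=\frac{\mu_i-\mu_{i-1}}{\eta_i\sqrt{2T}}.$$

Theorem 2 shows that a single martingale is nearly optimal for the same data. To write one down, let $\eta(b)$ be the nondecreasing right-continuous step function formed by the noise bounds. With zero budgets, $B-I_L\ge B$ obeys $m=0$ and $a\le\eta(b)^2$. For any smooth nondecreasing $\tilde\eta\ge\eta$, the function
$$\phi(b)=\exp\Big(-\sqrt{2\lambda}\int_b^1\frac{dy}{\tilde\eta(y)}\Big)$$
satisfies $\phi''\le2\lambda\phi/\tilde\eta^2$, so it is a certificate. Optimizing over $\lambda$ and $\tilde\eta$ gives
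$$q\le\exp\Big(-\big(\textstyle\sum_iz_i\big)^2\Big).\tag{19}$$

For illustration, take $T=4$, $\gamma=0.2$, four bands of width $0.2$, and the collision values $0.031,\,0.049,\,0.063,\,0.076$ reported in [1] for those bands. We treat these empirical values as valid noise bounds.

| Method | Risk bound |
|---|---|
| Cascade as printed in [1] | $7.2\times10^{-3}$ |
| Cascade with the scaling of (4) | $1.1\times10^{-6}$ |
| Martingale certificate (19) | $3.2\times10^{-15}$ |

## V. Conclusion

For time-invariant pointwise conditions on a scalar barrier, every stable risk bound is at least $\frac12\operatorname{erfc}\sqrt{\ln(1/q)}$, where $q$ is the best martingale bound, and this limit is sharp. Level-crossing arguments can therefore improve the prefactor of a well-chosen martingale bound, but not its leading exponent. Choosing a better barrier does not close the gap to the true risk, which can be as wide as $\varepsilon$ against $1/2-\varepsilon$. Larger gains require information outside this class, such as time dependence or the joint behavior of several barriers. We leave open the corresponding question for discrete-time and jump systems.
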